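# The Evaluation Complexity of Objective-Derivative-Free Constrained Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many objective values are needed to find a $\delta$-stationary point of a nonlinear program whose constraints are completely known. The program has $n$ variables, and its constraints are metrically regular and leave at most $k$ degrees of freedom. The objective has a 1-Lipschitz gradient and starts within 1 of its infimum over $\Re^n$. Let $K=\min\{\sqrt{nk},\,k/\delta\}$. We prove that every randomized method needs $\Omega(K\delta^{-2})$ exact values in the worst case, even if it samples infeasible points, provided $\delta$ is small and $K\ge C\delta^{-2}\log(1/\delta)$ for an absolute constant $C$. A deterministic method attains this order. With feasible samples only, it is attained when $n\ge k\delta^{-2}$, and within a factor $\log^2(1/\delta)$ otherwise. Thus the order $k\delta^{-2}$, valid for convex feasible sets, does not hold uniformly over nonconvex ones, and the best bound independent of $n$ has order $k\delta^{-3}$ for large $k$.

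**Key words.** Constrained optimization, derivative-free method, feasible descent, lower bound, evaluation complexity, metric regularity.

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

with $f,g_1,\dots,g_m$ continuously differentiable on $\Re^n$. The constraints and a feasible point $x_0$ are given, while $f$ is accessible only through its exact values. By a *method* we mean any measurable, possibly randomized, rule that chooses sample points one after another and then returns a point. Only evaluations of $f$ are counted. Computations with the constraints, including projections, are free. A method is *feasible* if all its samples satisfy the constraints.

Lucidi, Sciandrone and Tseng [11] proposed feasible methods for (1) that search along projected arcs. They studied convergence under two regularity conditions, recalled below as Assumptions B and C. They gave no rate, and suggested that interpolating earlier samples could speed up their methods. We ask how much any such improvement can achieve.

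For unconstrained problems, $O(n\delta^{-2})$ values suffice to reach a gradient of norm $\delta$. Xia and Yuan [16] proved a matching lower bound for randomized methods when $n$ is at least of order $\delta^{-2}\log(1/\delta)$; see also [12]. Feasible sampling on convex sets is analyzed in [8]. On a manifold of dimension $k$, the methods of [10, 14] use $O(k\delta^{-2})$ values. The constants in these last bounds depend on the manifold, through the smoothness of $f$ along retractions.

There is reason to hope that this dependence can be removed. Gradient projection needs only $O(\delta^{-2})$ gradients however curved the feasible set is, and $O(k\delta^{-2})$ values suffice on convex sets of dimension $k$ (Note 1).

We show that it cannot be removed. Over all regular constraint systems with $n$ variables and at most $k$ degrees of freedom, the optimal number of evaluations has order

$$K\delta^{-2},\qquad K=\min\{\sqrt{nk},\ k/\delta\}. \tag{2}$$

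The upper bound (Proposition 3.2) holds for all $k\le n$ and $\delta\le 1/2$. The lower bound (Proposition 6.2) requires small $\delta$ and $K\ge C\delta^{-2}\log(1/\delta)$. It covers the methods of [11] with any search directions and any interpolation step, and also methods that leave the feasible set. Feasible methods attain (2) when $n\ge k\delta^{-2}$, and within a factor $\log^2(1/\delta)$ otherwise. For $k=n$, (2) is the known unconstrained order; the new range is $k\ll n$.

Several ingredients come from earlier work. The upper bound corrects a gradient estimate by partial measurements, as in [6]. Its analysis uses potential arguments from online learning [3, 7], and its restarts are balanced as in [5]. Hidden descent paths are a classical source of lower bounds [15]. We compress such a path by a random linear map [9], and treat noisy measurements in the spirit of [13]. The outer chain in Section 6, with its random directions and radial truncation, adapts a construction of Carmon, Duchi, Hinder and Sidford [2].

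We write $\mathcal F$ for the feasible set, $I(x)$ for the set of active indices at $x\in\mathcal F$, and

$$T_I(x)=\{d:\nabla g_i(x)^Td\le0\ \ \forall i\in I\},\qquad T(x)=T_{I(x)}(x),\qquad V(x)=\operatorname{span}T(x).$$

The constraints have *dimension at most $k$* if $\dim V(x)\le k$ for all $x\in\mathcal F$. A point $x\in\mathcal F$ is *$\delta$-stationary* if

$$\nabla f(x)^Td\ge-\delta\|d\|\qquad\forall d\in T(x).$$

**Assumption A** $\nabla f$ is 1-Lipschitz on $\Re^n$, and $f(x_0)-\inf_{\Re^n}f\le1$.

A Lipschitz constant $L$ and a gap $\Delta$ reduce to this case by scaling, with $\delta$ replaced by $\delta/\sqrt{L\Delta}$. Assumption A implies $\|\nabla f(x)\|\le\sqrt2$ whenever $f(x)\le f(x_0)$.

Norms are Euclidean or spectral, $\mathcal B_R$ is the closed ball of radius $R$ about the origin, and $P_S$ denotes projection onto $S$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

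## 2. Regularity Assumptions

The following conditions are those of [11].

**Assumption B** For each $\bar x\in\mathcal F$ and $I\subseteq I(\bar x)$, we have $\sup\{\operatorname{dist}(d,T_I(y)):d\in T_I(x)\cap\mathcal B_1\}\to0$ as $x,y\to\bar x$ in $\mathcal F$.

**Assumption C** Each $\bar x\in\mathcal F$ has a neighborhood on which $\operatorname{dist}(x,\mathcal F)$ is at most a constant multiple of $\sum_i\max\{0,g_i(x)\}$.

Our upper bounds use only A and C. Our examples also satisfy B, by the next proposition. An equation is always regarded as a pair of opposite inequalities.

**Proposition 2.1.** *Suppose that the constraints consist of equations and inequalities, and that at each feasible point the gradients of the equations and of the active inequalities are linearly independent. Then Assumptions B and C hold.*

**Proof.** Near $\bar x\in\mathcal F$, these functions are among the components of a $C^1$ diffeomorphism $\Theta$. In these coordinates $\mathcal F$ is locally a product of points, half-lines and lines. Since $\Theta^{-1}$ is locally Lipschitz, C follows. Also $T_I(x)=\Theta'(x)^{-1}K_I$ for a fixed cone $K_I$, which gives B. ∎

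**Proposition 2.2.** *Let Assumptions A and C hold.*

*(i) If $x\in\mathcal F$, $v\in\Re^n$, $y\in P_{\mathcal F}[x-v/4]$ and $s=y-x$, then $v^Ts\le-2\|s\|^2$, and $v^Td\ge-4\|s\|\|d\|$ for all $d\in T(y)$.*

*(ii) Let $y\in\mathcal F$ with $\|\nabla f(y)\|\le3$, and let the matrix $U$ have $j$ columns, all in $V(y)$. Then $U^T\nabla f(y)$ can be computed to any prescribed accuracy from $f(y)$ and $2j$ further feasible samples.*

**Proof.** For $d\in T(y)$, the constraint violation at $y+\alpha d$ is $o(\alpha)$ as $\alpha\downarrow0$. By C, any $y_\alpha\in P_{\mathcal F}[y+\alpha d]$ satisfies $y_\alpha=y+\alpha d+o(\alpha)$.

(i) Comparing $y$ with $x$ gives $\|s+v/4\|\le\|v/4\|$. Comparing $y$ with $y_\alpha$ gives $(s+v/4)^Td\ge0$. The two assertions follow.

(ii) The quotient $(f(y_\alpha)-f(y))/\alpha$ differs from $\nabla f(y)^Td$ by at most
$$3\|(y_\alpha-y)/\alpha-d\|+\|y_\alpha-y\|^2/(2\alpha).$$
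This bound tends to zero and does not involve $f$, so $\alpha$ can be chosen before sampling. Each column of $U$ is a difference of two elements of $T(y)$. ∎

## 3. A Descent Method

The method below takes projected steps with a gradient estimate $v$. A trial point either decreases $f$, or is $\delta$-stationary, or exposes an error in $v$, which is then corrected.

**Algorithm 1**

**Parameters.** $\delta\in(0,1/2]$, an integer $J\ge1$, $\tau\in(0,\infty]$, and $\mu=\delta/(11\sqrt J)$.

**Step 0.** Set $x=x_0$ and evaluate $f(x)$.

**Step 1.** *(Restart)* Initialize $v$ and a positive definite matrix $A$ as specified below.

**Step 2.** *(Trial point)* Choose $y\in P_{\mathcal F}[x-v/4]$, set $s=y-x$ and evaluate $f(y)$. If $\|s\|<\mu$, go to Step 4.

**Step 3.** *(Long step)* If $f(y)>f(x)-\|s\|^2/2$, set $U=s/\|s\|$ and $\rho=(f(y)-f(x)-v^Ts)/\|s\|$, and go to Step 5. Otherwise accept the step and set $x=y$. Go to Step 1 if the steps accepted since the last restart have total length at least $\tau$, and to Step 2 if not.

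**Step 4.** *(Short step)* Diagonalize the form $d^TA^{-1}d$ on $V(y)$ in an orthonormal basis. For $0\le j<J$, group the basis vectors with eigenvalues in $[2^j,2^{j+1})$. Examine the nonempty groups in order of increasing size. For a group with matrix $U$, compute an estimate $\rho$ of $U^T(\nabla f(y)-v)$ with error at most $\mu$, and go to Step 5 as soon as $\|\rho\|\ge6\mu$. If this never happens, return $y$.

**Step 5.** *(Correction)* Let $\lambda$ be the power of 2 with $\lambda I\preceq U^TA^{-1}U\prec2\lambda I$. Set $A^+=A+UU^T/\lambda$ and replace $v$ by $v+(A^+)^{-1}U\rho/\lambda$. If $\lambda\ge2$, replace $A$ by the matrix obtained from $A^+$ by lowering to 1 all eigenvalues above 1. Go to Step 2.

We use three versions.

* **(a)** $J=1$ and $\tau=\infty$. Step 1 sets $v=0$, $A=I$. After each correction, $v$ is projected onto $\mathcal B_2$.
* **(b)** $J=1$ and $\tau=\delta\sqrt{n/k}$. Step 1 sets $A=I$ and uses $n$ forward differences to find $v$ with $\|v-\nabla f(x)\|\le\tau$.
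* **(c)** $J=1+\lfloor2\log_2(1/\delta)\rfloor$ and $\tau=\delta\sqrt{Jn/k}$, provided $\tau\le1$. Step 1 sets $v=0$, $A=\tau^2I$.

Versions (a) and (c) are feasible. In all versions the eigenvalues of $A^{-1}$ stay in $[1,2^J)$, so Step 4 is well defined. Put
$$e=\nabla f(x)-v,\qquad E=(e^TAe)^{1/2}.$$

**Proposition 3.1.** *Under Assumptions A and C:*

*(i) a returned point is $\delta$-stationary;*

*(ii) at most $2/\mu^2$ steps are accepted, their total length is at most $2/\mu$, and each increases $E$ by at most its length;*

*(iii) each correction decreases $E^2$ by at least $2\mu^2/(9\lambda)$.*

**Proof.** (i) At termination $\|P_{V(y)}(\nabla f(y)-v)\|\le7\mu\sqrt J$. Apply Proposition 2.2(i) and $7\mu\sqrt J+4\mu\le\delta$.

(ii) Accepted steps satisfy $\|s\|\ge\mu$ and $\sum\|s\|^2\le2$. The last claim follows from $A\preceq I$.

(iii) On entering Step 5 we have
$$\|\rho\|\ge\mu,\qquad\|U^Te-\rho\|\le\|\rho\|/3.$$
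Indeed, after Step 3, $\rho>\frac32\|s\|$ by Proposition 2.2(i), and $|U^Te-\rho|\le\frac12\|s\|$. After Step 4, $\|\rho\|\ge6\mu$ and $\|U^Te-\rho\|\le2\mu$. With $e^+=e-(A^+)^{-1}U\rho/\lambda$, completing the square gives
$$e^TAe+\|U^Te-\rho\|^2/\lambda=(e^+)^TA^+e^++\rho^T(\lambda I+U^TA^{-1}U)^{-1}\rho .$$
Hence $(e^+)^TA^+e^+\le E^2+(\frac19-\frac13)\|\rho\|^2/\lambda$. The new $A$ satisfies $A\preceq A^+$. The projection in version (a) does not increase $E$, because $\nabla f(x)\in\mathcal B_2$. ∎

**Proposition 3.2.** *Let Assumptions A and C hold, let the constraints have dimension at most $k$, where $1\le k\le n$, and let $\delta\le1/2$. Then a $\delta$-stationary point can be found deterministically with*

*(i) $O(K\delta^{-2})$ evaluations, all of them feasible if $n\ge k\delta^{-2}$;*

*(ii) $O(K\delta^{-2}\log^2(1/\delta))$ feasible evaluations.*

**Proof.** By Proposition 2.2(ii), each pass from Step 2 costs at most $2k+1$ evaluations. An accepted step costs one.

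In version (a), $E\le4$, so accepted steps add at most $16/\mu$ to $E^2$ in total. There are therefore $O(\mu^{-3})$ corrections and $O(k\delta^{-3})$ evaluations.

In versions (b) and (c), call the work from one restart to the next a cycle. There are at most $1+2/(\mu\tau)=1+22\delta^{-2}\sqrt{k/n}$ cycles. A cycle begins with $E\le2\tau$. Before the step that ends it, $E\le3\tau$, and accepted steps add at most $6\tau^2$ to $E^2$. So it contains $O(\tau^2/\mu^2)=O(J^2n/k)$ corrections with $\lambda=1$, at a total cost $O(J^2n)$.

Corrections with $\lambda\ge2$ occur only in (c). Suppose $U$ has $j$ columns. The order used in Step 4 makes the cost at most $1+2Jj$. Passing from $A$ to $A^+$ increases $\log\det A-\operatorname{tr}A$ by at least $j(\log2-1/\lambda)\ge j/6$. Lowering eigenvalues to 1 can only increase this quantity further. Its total increase in a cycle is at most $n\log\tau^{-2}\le nJ$. These corrections thus also cost $O(J^2n)$ per cycle.

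Versions (b) and (c) therefore use $O(J^2(n+\sqrt{nk}\,\delta^{-2}))$ evaluations, and the term $n$ can be dropped when $n\le k\delta^{-2}$. For (i), use (a) if $n\ge k\delta^{-2}$ and (b) otherwise. For (ii), use (c) if it is defined. If it is not, then $k/\delta\le\sqrt J K$ with $J$ as in (c), and (a) suffices. ∎

**Note 1.** A correction requires $\|U^Te\|\ge2\mu/3$. If $v$ is set to $\nabla f(x)$ at each iterate, with $J=1$ and $A=I$, no correction occurs and $O(\delta^{-2})$ gradients suffice. If $\mathcal F$ is convex, every $U$ has its columns in the fixed space $V(x_0)$. It is then enough to estimate $P_{V(x_0)}\nabla f(x)$ at each iterate, at a total cost $O(k\delta^{-2})$.

## 4. A Hidden Descent Path

The lower bound is built in three stages. In this section we construct a surface of dimension $2r+1$ on which a linear function descends along a hidden path with $h$ turns. Section 5 places the surface in $O(rh)$ variables and shows that finding the end of the path takes $\Omega(rh)$ samples. The linear function has a gradient of norm only $O(\sqrt h)$, so a smooth objective can replace it by a fresh one many times. This is done in Section 6.

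We use the cap estimate [1, Lemma 2.2]: if $v$ is uniform on the unit sphere of $\Re^r$, $\|a\|\le1$ and $t>0$, then
$$\Pr(a^Tv\ge t)\le e^{-rt^2/2}. \tag{3}$$
A maximal family of unit vectors with pairwise inner products below $1/2$ thus has at least $e^{r/8}$ members. Let $\mathcal A$ consist of $\lceil e^{r/8}\rceil$ of them. For $\|u\|\le1$, at most one $a\in\mathcal A$ has $a^Tu>7/8$, since $\|a+a'\|<\sqrt3<7/4$ for distinct $a,a'$.

Define
$$Q(s)=\frac{19+s}{20},\qquad\beta(s)=\exp\Big(1-\frac1{8s-7}\Big)\ \text{ for } s>\tfrac78,\qquad\beta(s)=0\ \text{ otherwise}.$$
On $[-1,1]$ we have $0.9\le Q\le1$ and $0\le\beta\le1$. Moreover
$$(1-s)Q'\ge Q(1-Q),\qquad(1-s)\beta'\ge\beta(1-\beta), \tag{4}$$
because $(1-s)Q'=1-Q$ and, where $\beta>0$, $(1-s)\beta'\ge\beta\log(1/\beta)$. Fix also a $C^\infty$ function $\chi\ge0$, supported in $[-1,1]$, with $|\chi'|\le2$ and $\chi(z)+\chi(z-1)=1$ on $[0,1]$.

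Let $h=2H$ be a positive even integer. The parameter domain is
$$\mathcal U=\{(z,u):0\le z\le h,\ u=(u^0,u^1)\in\Re^r\times\Re^r,\ \|u^0\|\le1,\ \|u^1\|\le1\}.$$
Superscripts of $u$ are read modulo 2. Form an orthogonal sum of copies of $\Re^{r+1}$, called *blocks*: one block $0$, and one block $(j,a)$ for each $1\le j\le h$ and $a\in\mathcal A$. Let $\Phi(z,u)$ have components
$$\chi(z)\,(1,u^0)\ \text{ in block }0,\qquad\chi(z-j)\,\beta(a^Tu^i)\,(1,u^{i+1})\ \text{ in block }(j,a),\quad i=\lfloor j/2\rfloor .$$
At each point of $\mathcal U$, the vector $\Phi$ and its first derivatives lie in the sum of two blocks. Also $\|\Phi\|\le\sqrt2$ and $\|\Phi'\|=O(1)$.

Fix $a_0\in\mathcal A$. A *path* is a sequence $\sigma=(a_1,\dots,a_H)\in\mathcal A^H$. It determines vectors $\gamma_0,\dots,\gamma_h$ of norm at most 1, each supported in one block:

* $\gamma_0=(19,a_0)/20$ in block $0$;
* $\gamma_{2i}=(19,a_{i-1})/20$ in block $(2i,a_i)$, for $1\le i\le H$;
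* $\gamma_{2i+1}=(19,a_{i+1})/20$ in block $(2i+1,a_i)$, for $0\le i<H$.

Put $\gamma=\sum_j\gamma_j$ and $s_i=a_i^Tu^i$. Then $B:=\gamma^T\Phi=\sum_j\chi(z-j)B_j$, where
$$B_0=Q(s_0),\qquad B_{2i}=\beta(s_i)Q(s_{i-1}),\qquad B_{2i+1}=\beta(s_i)Q(s_{i+1}).$$
Finally, let
$$\ell=e^{10(z-h)},\qquad\varphi=\ell\,(1-2B).$$

**Proposition 4.1.** *At each $(z,u)\in\mathcal U$, either $z=h$ and $B_h\ge3/4$, or there is a feasible direction for $\mathcal U$, of norm at most 3, along which the derivative of $\varphi$ is at most $-\ell/8000$.*

**Proof.** Choose $j<h$ with $j\le z\le j+1$. Then $B$ is a convex combination of $B_j$ and $B_{j+1}$, and $|\partial_zB|\le2$. We have $\partial_z\varphi=\ell(10(1-2B)-2\partial_zB)$.

If $B\ge3/4$, then $\partial_z\varphi\le-\ell$, and we increase $z$ unless $z=h$. If $B\le1/4$, then $\partial_z\varphi\ge\ell$, and $z>0$ because $B_0\ge0.9$; we decrease $z$. For $1/4<B<3/4$ we keep $z$ fixed and find a direction with $\dot B\ge1/16000$. Let $i=\lfloor j/2\rfloor$.

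Suppose $j\ge2$ is even. Then $B=\beta(s_i)\bar Q$, where $\bar Q\ge0.9$ depends only on $z$ and $u^{i+1}$. So $\beta(s_i)\le5/6$. Take $\dot u^i=a_i-u^i$ and $\dot u^{i+1}=0$. Then $\dot s_i=1-s_i$, and (4) gives $\dot B\ge B(1-\beta(s_i))\ge1/24$.

Suppose $j$ is odd or zero. Then $B_j$ and $B_{j+1}$ depend only on $s_i$ and $s_{i+1}$. Take $\dot u^i=a_i-u^i$ and $\dot u^{i+1}=a_{i+1}-u^{i+1}$. By (4) and the inequality $(1-\beta)+(1-Q)\ge1-\beta Q$, we have $\dot B_l\ge B_l(1-B_l)$ for $l=j,j+1$. For one of these indices, $\chi(z-l)B_l>1/8$, so it suffices to show $B_l<1-1/2000$.

If this failed, the argument of $Q$ in $B_l$ would be at least $0.99$. The other of the two functions is either $B_0$ or has this same argument in its factor $\beta$. Since $\beta(0.99)>0.9$, it would exceed $3/4$. Then $B>3/4$, a contradiction. ∎

Along the directions of Proposition 4.1, the derivatives of $(\ell,\ell u)$ and of $\ell\Phi$ have norm at most $C_1\ell$, where $C_1\ge1$ is an absolute constant.

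## 5. Compression and Noisy Measurements

We now map the exponentially many blocks into $O(rh)$ coordinates. We also add noise to the linear function. The noise is small on every tangent space of the surface, but it limits what an exact value reveals. Set
$$\kappa=\frac{10^{-6}}{C_1},\qquad\eta=\frac\kappa{20},\qquad\nu=\frac\kappa{\sqrt r},\qquad D=\Big\lceil\frac{2hr}{\kappa^2}\Big\rceil .$$
In this section $h\ge h_0=14400$ and $r\ge C_0\log h$, with $C_0$ a sufficiently large absolute constant. In particular, there are at most $e^{r/4}$ blocks, and $hD\le e^{r/50}$.

We use the following bounds [4, Theorem II.13]. The largest singular value of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$. If $p\ge q$, the smallest is below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$.

Let $\Pi$ be a linear map from the sum of the blocks to $\Re^D$. For a block $E$, write $\Pi_E$ for the restriction of $\Pi$ and $\gamma_E$ for the component of $\gamma$. A subspace $S\subseteq\Re^D$ *sees* $E$ if $\|P_S\Pi_E\|>\eta$. Choose $\sigma$ uniformly, let $Z$ be an independent standard Gaussian vector in $\Re^D$, and put
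$$Y=\Pi\gamma+\nu Z .$$

**Proposition 5.1.** *There is a map $\Pi$ such that:*

*(i) $\|\Pi_E^T\Pi_E-I\|\le3\kappa$, and hence $\|\Pi_E\|\le2$, for every block $E$;*

*(ii) every subspace of dimension at most $\eta^2D/36$ sees at most $D^2$ blocks;*

*(iii) with probability at least $1-e^{-r}$ over $(\sigma,Z)$, we have $\|\Pi\gamma\|^2\le8h$, $\|Y\|\le5\sqrt h$ and, for every block $E$,*
$$\|\Pi_E^TY-\gamma_E\|\le15\kappa,\qquad\|\Pi_E^T\Pi\gamma_h-(\gamma_h)_E\|\le15\kappa. \tag{5}$$

**Proof.** Give $\Pi$ independent $N(0,1/D)$ entries. Since $4\sqrt{r/D}\le\kappa$, the singular values of a given $\Pi_E$ lie in $[1-\kappa,1+\kappa]$ except with probability $2e^{-2r}$. So (i) fails with probability at most $e^{-r}$.

For (ii), let $\bar q=\lfloor\eta^2D/36\rfloor$, and note that $\eta^2D/72\ge r$. The $\bar q\times D$ matrices of norm at most 1 have an $\eta/4$-net of size at most $(12/\eta)^{D^2}$. Fix $L$ in the net. The events $\|L\Pi_E\|>\eta/2$ are independent for distinct blocks. Each has probability at most $e^{-r}$, as is seen by projecting onto the row space of $L$ and taking $t=\eta\sqrt D/6$. If (i) holds and (ii) fails, then $D^2$ of these events occur for some $L$ in the net. The probability of this is at most $((12/\eta)e^{r/4}e^{-r})^{D^2}\le1/4$.

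For (iii), fix $\sigma$ and $E$, and write
$$\Pi_E^TY-\gamma_E=(\Pi_E^T\Pi_E-I)\gamma_E+\Pi_E^T\big(\Pi(\gamma-\gamma_E)+\nu Z\big).$$
The vector in the last parentheses is independent of $\Pi_E$. Its coordinates are independent centered Gaussians with a common variance at most $(h+1)/D+\nu^2\le2\nu^2$. Given $\Pi_E$ with $\|\Pi_E\|\le2$, the last term thus has norm at most $2\sqrt2\,\nu\cdot4\sqrt r\le12\kappa$, except with probability $e^{-2r}$. The same argument applies to $\Pi\gamma_h$. The bounds on the Gaussian vectors $\Pi\gamma$ and $Y$ each fail with probability at most $e^{-2r}$.

Hence the joint probability that (i) holds and some inequality in (iii) fails is at most $4e^{r/4-2r}$. By Markov's inequality, the probability that $\Pi$ satisfies (i) but not (iii) is at most $4e^{-3r/4}$. Some $\Pi$ therefore has all three properties. ∎

Fix such a $\Pi$ and define
$$\mathcal M=\{(\ell,\ \ell u,\ \ell\,\Pi\Phi(z,u)):(z,u)\in\mathcal U\}\subset\Re^{1+2r+D},$$
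$$b=(1,0,-2Y),\qquad e=(0,0,\Pi\gamma_h).$$
The set $\mathcal M$ does not depend on $(\sigma,Z)$ and lies in $\mathcal B_4$. In coordinates $(\ell,\tilde u,w)$ it is described by
$$e^{-10h}\le\ell\le1,\qquad\|\tilde u^0\|^2\le\ell^2,\qquad\|\tilde u^1\|^2\le\ell^2,\qquad w=\ell\,\Pi\Phi\big(h+\tfrac1{10}\log\ell,\ \tilde u/\ell\big).$$
The last right-hand side vanishes for small $\ell>0$, so it extends by zero to a $C^\infty$ map. These constraints satisfy the hypothesis of Proposition 2.1 and have dimension at most $2r+1$.

**Proposition 5.2.** *There is an absolute constant $c_0\in(0,1]$ with the following properties.*

*(i) With probability at least $1-e^{-r}$, we have $\|b\|\le11\sqrt h$ and $\|e\|\le2$, and every $\xi\in\mathcal M$ satisfies $|b^T\xi|\le2$ and one of the following: $e^T\xi\ge1/2$, or $b^Td\le-c_0$ for some unit vector $d\in T(\xi)$.*

*(ii) Let $q=\lfloor c_0rh\rfloor$. Suppose a procedure chooses arbitrary points $\xi_1,\dots,\xi_q$ and learns $b^T\xi_s$ after choosing $\xi_s$. The probability that $e^T\xi_s>\|\xi_s\|/32$ for some $s$ is at most $1/20$.*

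**Proof.** (i) Assume the event of Proposition 5.1(iii). The bounds on $\|b\|$ and $\|e\|$ are immediate. For $w$ in the sum of two blocks, we have $\|\Pi w\|\le3\|w\|$ and, by (5),
$$|Y^T\Pi w-\gamma^Tw|\le22\kappa\|w\|,\qquad|(\Pi\gamma_h)^T\Pi w-\gamma_h^Tw|\le22\kappa\|w\|.$$
Taking $w=\ell\Phi$ gives $|b^T\xi|\le2$. It also gives $e^T\xi\ge1/2$ in the first case of Proposition 4.1. In the second case, the corresponding velocity $\dot\xi$ lies in $T(\xi)$, and
$$\|\dot\xi\|\le4C_1\ell,\qquad b^T\dot\xi\le-\ell/8000+44\kappa C_1\ell\le-\ell/16000 .$$
So (i) holds for any $c_0\le1/(64000C_1)$.

(ii) We show that the end of the path is rarely found without finding the whole path, and that $q$ answers carry too little information for that.

Fix the internal randomness of the procedure. An answer amounts to one linear measurement of $Y$. By Gram–Schmidt, we may assume that the measurements are $y_s=Y^Tw_s$, where $w_1,\dots,w_q$ are orthonormal and $w_s$ is determined by $y_1,\dots,y_{s-1}$. The space $S_s=\operatorname{span}\{w_1,\dots,w_s\}$ contains the $\Re^D$-component of $\xi_s$. Given $\sigma$ and the earlier answers, $y_s$ has law $N(w_s^T\Pi\gamma,\nu^2)$.

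For $1\le i\le H$, let $\mathcal L_i(s)$ be the set of $a\in\mathcal A$ such that $S_s$ sees a block $(j,a)$ with $\lfloor j/2\rfloor=i$. Since $q\le\eta^2D/36$, we have $|\mathcal L_i(q)|\le D^2$. Let $\tau_i$ be the first $s$ with $a_i\in\mathcal L_i(s)$, or $\infty$ if there is none, and put $\tau_{H+1}=\infty$. As $\eta<1/32$, the event in (ii) implies $\tau_H<\infty$.

For $2\le i\le H$, consider the event
$$\mathcal E_i=\{\tau_i<\infty,\ \tau_i\le\tau_{i-1},\ \tau_i\le\tau_{i+1}\}.$$
Fix all entries of $\sigma$ except $a_i$. Write $\Pi\gamma=X'+X''$, where $X''$ is the sum of those $\Pi\gamma_j$ with $2i-1\le j\le\min\{2i+2,h\}$. Then $X'$ does not depend on $a_i$. Let $\Pr_0$ be the law of the answers when $Y$ is replaced by $X'+\nu Z$.

For a given value $a_i=a$, put $\tau=\min\{\tau_{i-1},\tau_i,\tau_{i+1},q+1\}$ and $m_s=w_s^TX''$. The event $\{\tau=s\}$ and its intersection with $\mathcal E_i$ are determined by $y_1,\dots,y_{s-1}$. The space $S_{\tau-1}$ sees none of the blocks contributing to $X''$, so $\sum_{s<\tau}m_s^2\le16\eta^2$. The likelihood ratio of the answers before time $\tau$ with respect to $\Pr_0$ is
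$$\Lambda=\exp\sum_{s<\tau}\Big(\frac{m_s(y_s-w_s^TX')}{\nu^2}-\frac{m_s^2}{2\nu^2}\Big).$$
The same expression with $2m_s$ in place of $m_s$ has mean one under $\Pr_0$. Hence $\mathrm E_0\Lambda^2\le e^{16\eta^2/\nu^2}=e^{r/25}$. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal E_i\mid a_i=a)=\mathrm E_0[\Lambda\mathbf 1_{\mathcal E_i}]\le e^{r/50}\,{\Pr}_0(a\in\mathcal L_i(q))^{1/2}.$$
Averaging over $a$ and using Jensen's inequality, we obtain
$$\Pr(\mathcal E_i)\le e^{r/50}(D^2/|\mathcal A|)^{1/2}\le De^{-r/25}. \tag{6}$$

If $\tau_H<\infty$ and no $\mathcal E_i$ occurs, then $\tau_H>\tau_{H-1}>\dots>\tau_1$. In that case
$$\sigma\in\mathcal L_1(q)\times\dots\times\mathcal L_H(q). \tag{7}$$
For each sequence of answers, at most $D^{2H}$ paths satisfy (7).

Let $p_\sigma$ be the density of the answers given $\sigma$. Let $p_*$ be the density of $q$ independent $N(0,\nu^2+8h/q)$ variables. For real $y$ and $m$,
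$$\frac{y^2}{\nu^2+8h/q}\le\frac{(y-m)^2}{\nu^2}+\frac{m^2}{8h/q}.$$
Apply this with $y=y_s$ and $m=w_s^T\Pi\gamma$, and use Bessel's inequality. Whenever $\|\Pi\gamma\|^2\le8h$, we get
$$\frac{p_\sigma}{p_*}\le\exp\Big(\frac q2\Big[1+\log\Big(1+\frac{8hr}{\kappa^2q}\Big)\Big]\Big)\le e^{rh/64},$$
provided $c_0$ is small enough. Summing over $\sigma$ and integrating shows that (7) has probability at most
$$e^{-r}+e^{rh/64}(D^2/|\mathcal A|)^H\le e^{-r}+e^{-rh/64}.$$
Adding (6) for all $i$ gives a total below $1/20$. ∎

## 6. The Lower Bound

We chain $N\ge\sqrt h$ independent copies $(b_p,e_p)$ of the pair $(b,e)$, all on the same set $\mathcal M$. Call the copies *good* if each satisfies the conclusions of Proposition 5.2(i). Let $N\le r/2$, and let $v_1,\dots,v_N$ be orthonormal vectors in $\Re^r$. The objective will reveal $v_p$ only near the end of the $p$th path.

Fix four $C^\infty$ functions on $\Re$ with compactly supported derivatives:

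* $\zeta$ has values in $[0,1]$, equals 1 on $[-2,2]$, vanishes outside $(-3,3)$, and has $|\zeta'|\le2$;
* $\theta$ is nondecreasing, vanishes on $[-1,1]$, and has $\theta'(s)\ge1$ for $2\le|s|\le3$;
* $\Psi$ is nondecreasing, $\Psi(s)=s$ on $[-3,3]$, and $|\Psi|\le4$;
* $\Gamma(s)=0$ for $s\le1/4$, $\Gamma(s)=1$ for $s\ge1/2$, and $0\le\Gamma'\le5$.

The truncation $[y]_R=\frac{R}{3\|y\|}\Psi(3\|y\|/R)\,y$, with $[0]_R=0$, is the identity on $\mathcal B_R$ and has norm at most $2R$. Its first and second derivatives are $O(1)$ and $O(1/R)$.

Let $\varepsilon=c_0/40$ and $R=C_2\sqrt N$, with $C_2$ a large absolute constant. For $y\in\Re^r$ and $\xi\in\Re^{1+2r+D}$, define
$$t_p=v_p^T[y]_R,\qquad\omega_p=\zeta(t_p)\prod_{i<p}(1-\zeta(t_i)),$$
$$G_p=\sqrt h\,\Psi(b_p^T\xi/\sqrt h)-\varepsilon\,\Gamma(e_p^T[\xi]_4)\,\Psi(t_p),$$
$$W(y,\xi)=\frac\varepsilon8\|y\|^2-14\sum_{p=1}^N\theta(t_p)+\sum_{p=1}^N\omega_pG_p .$$

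**Proposition 6.1.** *There is an absolute constant $C_3\ge1$ such that, if the copies are good:*

*(i) $\|\nabla^2W\|\le C_3\sqrt h$ everywhere, and $W(0,\xi)-\inf W\le C_3N$ for all $\xi$;*

*(ii) at each point of $\mathcal B_R\times\mathcal M$ where $|t_p|<3$ for some $p$, there is a unit vector $d\in T(y,\xi)$ with $\nabla W^Td\le-\varepsilon/2$.*

**Proof.** (i) The second claim follows from $|G_p|=O(\sqrt h)$ and $\sqrt h\le N$.

For the first, let $|c_p|\le1$ and consider $F=\sum_pc_p\omega_p$. It is affine in each $\zeta_i=\zeta(t_i)$, and for $i<j$,
$$\Big|\frac{\partial F}{\partial\zeta_i}\Big|\le2\prod_{l<i}(1-\zeta_l),\qquad\Big|\frac{\partial^2F}{\partial\zeta_i\partial\zeta_j}\Big|\le2\prod_{l<j,\ l\ne i}(1-\zeta_l).$$
The sums $\sum_i\zeta_i\prod_{l<i}(1-\zeta_l)$ and $\sum_{i<j}\zeta_i\zeta_j\prod_{l<j,\,l\ne i}(1-\zeta_l)$ are at most 1. Indeed, they are the probabilities of at least one and at least two successes in independent trials with success probabilities $\zeta_i$. Also $\zeta'^2\le2\zeta\sup|\zeta''|$, since $\zeta\ge0$. So, as a function of $t$, $F$ has gradient $O(1)$, and the off-diagonal part of its Hessian has Frobenius norm $O(1)$. The diagonal entries are $O(1)$ as well.

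Each $G_p$, and its first two derivatives in $(t,\xi)$, are $O(\sqrt h)$. The product rule and the bounds on $F$ show that $\sum_p\omega_pG_p$ has gradient and Hessian $O(\sqrt h)$ in $(t,\xi)$. The sum $\sum_p\theta(t_p)$ has gradient $O(\sqrt N)$ and Hessian $O(1)$. The map $y\mapsto t$ has first derivative $O(1)$ and second derivative $O(1/\sqrt N)$. The chain rule now gives the claim.

(ii) On $\mathcal B_R\times\mathcal M$ both truncations are the identity, the first term of $G_i$ equals $b_i^T\xi$, and $|G_i|\le3$. Each partial derivative in $t$ of the two sums in $W$ is therefore $O(1)$. If $\|y\|=R$, the derivative of $W$ along $(-y/R,0)$ is at most $-\varepsilon R/4+O(\sqrt N)$. This is at most $-1$ when $C_2$ is large.

Let $\|y\|<R$, and let $p$ be the first index with $|t_p|<3$. If $|t_p|\ge2$, the derivative along $(v_p,0)$ is at most $3\varepsilon/4-14+12\le-1$.

If $|t_p|<2$, then $\omega_p=1$ and all other weights vanish. This remains so under small changes of $t_p$ and $\xi$. If $e_p^T\xi\ge1/2$, the derivative along $(v_p,0)$ is at most $\varepsilon/2-\varepsilon$. Otherwise take $d$ from Proposition 5.2(i). The derivative along $(0,d)$ is at most $-c_0+20\varepsilon=-c_0/2$. ∎

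**Proposition 6.2.** *There are absolute constants $c,C>0$ with the following property. Let $1\le k\le n$, $0<\delta\le c$ and*
$$K=\min\{\sqrt{nk},\,k/\delta\}\ge C\delta^{-2}\log(1/\delta).$$
*Then there exist a feasible point $x_0$ and $C^\infty$ constraints on $\Re^n$ of dimension at most $k$, with compact feasible set and satisfying Assumptions B and C, for which the following holds. For every method that evaluates the objective at no more than $cK\delta^{-2}$ points of $\Re^n$, there is a $C^\infty$ objective satisfying Assumption A on which the method returns a $\delta$-stationary point with probability at most $1/6$.*

**Proof.** *Parameters.* With $c_1=(\varepsilon/(4C_3))^2$ and $C_4$ a large absolute constant, set
$$r=\Big\lfloor\frac k{C_4}\Big\rfloor,\qquad h=\max\Big\{h_0,\ 2\Big\lfloor\frac12\min\Big\{\frac nk,\frac{c_1}{4\delta^2}\Big\}\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac{c_1}{\delta^2\sqrt h}\Big\rfloor .$$
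For small $\delta$ we have $h\le c_1/(4\delta^2)$, so $\sqrt h\le N\le\delta^{-2}$. Since $k\ge K\delta$ is large, $r\sqrt h=\Omega(K)$. Consequently
$$Nrh=\Omega(K\delta^{-2}),\qquad r/N=\Omega(K\delta^2). \tag{8}$$
By taking $C$ large, we can make $r/N$ exceed any prescribed multiple of $\log(1/\delta)$. In particular, $N\le r/2$ and $r\ge C_0\log h$.

The constraints describing $\mathcal B_R\times\mathcal M$ have dimension at most $3r+1\le k$. They involve $O(rh)=O(n/C_4)$ variables, which is at most $n$ for large $C_4$. Add variables constrained to be zero until there are $n$, and let $W$ be independent of them. With $\alpha=(\sqrt h/N)^{1/2}$ and a fixed $\xi_0\in\mathcal M$, put
$$\mathcal F=\alpha(\mathcal B_R\times\mathcal M\times\{0\}),\qquad x_0=\alpha(0,\xi_0,0),\qquad f(x)=\frac{W(x/\alpha)}{C_3N}.$$
Assumptions B and C hold by Proposition 2.1. If the copies are good, Proposition 6.1 gives Assumption A. It also gives a unit direction in $T(x)$ with slope at most
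$$-\frac{\varepsilon}{2C_3(N\sqrt h)^{1/2}}\le-2\delta$$
at each feasible point where some $|t_p|<3$. Such a point is not $\delta$-stationary.

*Simulation.* Choose $(v_1,\dots,v_N)$ as a uniformly random orthonormal frame, independent of the copies. We work in the variables $(y,\xi)$. Treat the returned point as one more sample, and let the method repeat it indefinitely.

We answer the samples in stages $p=1,\dots,N$. In stage $p$ the answer is computed from
$$W_p=\frac\varepsilon8\|y\|^2-14\sum_{i<p}\theta(t_i)+\sum_{i<p}\omega_iG_i+\sqrt h\,\Psi(b_p^T\xi/\sqrt h)\prod_{i<p}(1-\zeta(t_i)).$$
The stage ends after $q=\lfloor c_0rh\rfloor$ answers. It ends early if a sample with $e_p^T[\xi]_4>1/4$ is proposed; that sample is passed, unanswered, to the next stage. A sample answered in stage $p$ has $W_p=W$ provided
$$|t_i|\le1\qquad\forall i\ge p. \tag{9}$$

The samples answered in stage $p$ depend on the frame only through $v_1,\dots,v_{p-1}$. Given these, each later $v_i$ is uniform on the unit sphere of a space of dimension at least $r/2$. By (3), the probability that (9) fails for some answered sample is at most
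$$2N^2q\,e^{-r/(16R^2)}\le2\delta^{-8}\,\frac rN\exp\Big(-\frac{r}{16C_2^2N}\Big)\le\frac1{20},$$
when $C$ is large.

Now condition on the frame, the earlier copies and the randomness of the method. The answers in stage $p$ use the $p$th copy only through the numbers $b_p^T\xi$. An early end requires $e_p^T\xi>\|\xi\|/32$ for one of the first $q$ samples of the stage. By Proposition 5.2(ii), this has probability at most $1/20$. By Markov's inequality, more than $N/2$ stages end early with probability at most $1/10$.

*Conclusion.* With probability at least $0.85$, the simulation answers at least $Nq/2$ samples, and all answered samples satisfy (9). It then coincides with the true run on those samples. By (8), $Nq/2\ge cK\delta^{-2}+1$ for small $c$. So the returned point is among them and has $|t_N|\le1$.

The copies are good with probability at least $1-Ne^{-r}\ge0.9$. Conditional on this, the method succeeds with probability at most $0.15/0.9=1/6$. Hence some fixed frame and fixed good copies give an objective on which its success probability is at most $1/6$. ∎

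**Note 2.** Let $\delta$ be small, $k\ge C\delta^{-1}\log(1/\delta)$ and $n\ge k\delta^{-2}$. Propositions 3.2 and 6.2 then give the order $k\delta^{-3}$, for feasible and infeasible sampling alike. When $n<k\delta^{-2}$, we do not know whether feasible methods need a logarithmic factor. We also do not determine the complexity when $K<C\delta^{-2}\log(1/\delta)$.

**Note 3.** The feasible sets of Proposition 6.2 depend on $n$, $k$ and $\delta$, so the result is consistent with bounds whose constants depend on the feasible set [10, 14]. They include equations, and so satisfy Assumptions B and C but not the Mangasarian–Fromovitz constraint qualification for (1). This is unavoidable when $k<n$, since that qualification forces $V(x)=\Re^n$.
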